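# How to get the entropy for free: a deterministic variational method as accurate as its convex programming hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex variational method for the partition function relaxes two things: the polytope of distributions and the entropy. Risteski (2016) obtained guarantees on dense and low threshold rank graphs by fitting the entropy to one particular rounding. We ask whether one explicit entropy surrogate, fixed before the graph is seen, can be as accurate as the hierarchy allows on *every* graph.

We show that it can. For level $k$ of Sherali-Adams or Lasserre, we construct a concave pseudo-entropy whose error on any Ising model is at most $\epsilon n$ plus the integrality gap of that level for constraint satisfaction on the same graph. The method is deterministic and runs in time $\exp(\mathrm{poly}(k,\log n,1/\epsilon))$.

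The main step is to prove that polylogarithmic independence preserves the expected value of *every* semidefinite program with a random linear objective. This follows from a structure theorem: after a little noise, any bounded function with positive semidefinite values is very close to a low-degree sum of squares.

## 1 Introduction

For a distribution $p(\mathbf x)\propto e^{f(\mathbf x)}$, the logarithm of the partition function is the maximum of average energy plus entropy over all distributions. Convex variational methods make this problem tractable by enlarging the set of distributions and replacing the entropy by a concave upper bound. Unlike Markov chain methods, they are deterministic and their output is a certified bound.

Risteski (2016) proved guarantees for such methods on dense and low threshold rank Ising models, using the Sherali-Adams and Lasserre hierarchies. His *augmented mean-field pseudo-entropy* is the entropy of the distribution produced by correlation rounding, minimized over seed sets. Jain, Koehler and Risteski (2019) extended the analysis to the whole mean-field regime, and Risteski and Li (2016) analyzed a different rounding. Sharper estimates are available by other methods when the couplings are approximately low rank (Koehler, Lee and Risteski, 2022) or diffuse (Yi, 2026).

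These variational guarantees require a rounding whose entropy can be estimated, and the surrogate is tied to that rounding. The augmented mean-field functional, for instance, needs $\Omega(n)$ levels on a perfect matching, where optimization is trivial (Section 5). This suggests the following question.

> *Is there one explicit concave pseudo-entropy that works wherever the hierarchy works for optimization, whatever the reason it works there?*

We make two contributions.

First, we answer this question positively, for both hierarchies and at every level. The guarantee assumes nothing about the graph, the signs or the temperature, and its proof uses no rounding.

Second, we prove a general derandomization theorem for semidefinite programs. Estimating a partition function by *randomly* perturbed optimization is an old idea (Barvinok and Samorodnitsky, 2007; Hazan and Jaakkola, 2012; Ermon et al., 2013), and we use a version of it as an ingredient. The difficulty is to remove the randomness. We show that no small semidefinite program can distinguish a random linear objective from one with bounded independence.

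Earlier results of this kind concern sets given by their vertices (Meka, 2012), polytopes given by their facets (O'Donnell, Servedio and Tan, 2019), and restricted classes of spectrahedra (Arunachalam and Yao, 2022). We know of no earlier result that covers arbitrary projections, even for linear programs.

## 2 Overview of results

An Ising model has energy $f(\mathbf x)=\sum_{i,j}J_{i,j}\mathbf x_i\mathbf x_j+\sum_i h_i\mathbf x_i$ on $\{-1,1\}^n$, where $J$ is symmetric with zero diagonal. Its partition function is $\mathcal Z=\sum_{\mathbf x}e^{f(\mathbf x)}$, and we write $J_T=\sum_{i,j}|J_{i,j}|$.

Fix either hierarchy. A *constraint satisfaction problem on $J$* with alphabet size $q$ is an objective
$$\sum_{i,j}|J_{i,j}|\,\phi_{i,j}(X_i,X_j)+\sum_i\psi_i(X_i),\qquad X\in[q]^n,\quad |\phi_{i,j}|\le1 .$$
Let $\mathrm{gap}_k(J,q)$ be the supremum, over these objectives, of the level-$k$ value minus the true maximum. This quantity concerns optimization only.

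**Theorem 1.** *For every $n$, $k\ge2$ and $\epsilon\in(0,1)$, there is a concave functional $H_{k,\epsilon}$ on level-$k$ pseudo-distributions over $\{-1,1\}^n$ such that every Ising model satisfies*
$$\log\mathcal Z\ \le\ \max_\mu\big\{\mathbb E_\mu f+H_{k,\epsilon}(\mu)\big\}\ \le\ \log\mathcal Z+\mathrm{gap}_k(J,q)+\epsilon n,$$
*where $q=(2/\epsilon)^{O(1/\epsilon)}$. The maximization is a linear program for Sherali-Adams and a semidefinite program for Lasserre. It can be written down deterministically in time $\exp(\mathrm{poly}(k,\log n,1/\epsilon))$, and a number obeying both bounds can be computed in that time.*

For the second result, let $\Sigma$ be any finite set. A function on $\Sigma^n$ has *degree* at most $D$ if it is a sum of functions of at most $D$ coordinates each. A distribution on $\Sigma^n$ is *$K$-wise independent* if every set of at most $K$ coordinates is uniform. A *spectrahedron of size $N$* is the intersection of an affine space with the cone of $N\times N$ positive semidefinite matrices. A plain $\mathbb E$ refers to the uniform distribution.

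**Theorem 2.** *Let $\mathcal K$ be a nonempty compact spectrahedron of size $N$, let $C(s)$ be a symmetric matrix of degree at most $1$ in $s\in\Sigma^n$, and put*
$$F(s)=\max_{Y\in\mathcal K}\langle C(s),Y\rangle .$$
*Suppose $|\langle C(s)-C(s'),Y\rangle|\le R$ for all $s,s'$ and all $Y\in\mathcal K$. For $\epsilon\in(0,1)$ there is $K=O(\epsilon^{-6}\log^{13}(2N/\epsilon))$, depending only on $N$ and $\epsilon$, such that every $K$-wise independent distribution $\mathcal D$ satisfies*
$$|\mathbb E_{\mathcal D}F-\mathbb EF|\le\epsilon R .$$

Theorem 2 rests on the following statement. Here $P_u$ is the noise operator that resamples each coordinate with probability $1-e^{-u}$, and $\|A\|_p=(\mathbb E\|A(s)\|_F^p)^{1/p}$.

**Theorem 3.** *Let $A(s)$, $s\in\Sigma^n$, be symmetric $N\times N$ matrices with $0\preceq A(s)\preceq I$, and let $\epsilon,\eta\in(0,1)$. There is a rectangular matrix $B(s)$ of degree $O(\epsilon^{-6}\log^{13}(2N/\eta))$ such that*
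$$\|P_\epsilon A-B^\top B\|_2\le\eta .$$

All implied constants are absolute. We have not optimized the exponents.

### 2.1 Outline of the techniques

We take a constant number $t$ of copies of the model and reward each vertex according to the pattern of its $t$ spins. The rewards come from a fixed table, shifted at vertex $i$ by a string $s_i$. By the chain rule, the best reward bounds the entropy from above for *every* choice of shifts. By a first moment bound, little is lost for *random* shifts.

The chain rule argument parallels that of Hazan and Jaakkola (2012). Replicated variables appear in Hazan et al. (2016), and the multi-scale table is related to the coarse counting of Dell, Lapinskas and Meeks (2020). Our pseudo-entropy is the minimum of these bounds over a $K$-wise independent family of shifts.

To show that this family contains a good shift, we view the dual certificate of the relaxation as a function of $s$, add noise, and truncate it to low degree, as in Hopkins et al. (2017). The truncation is nearly positive semidefinite for most $s$. But our family is a tiny fraction of all shifts, and it could consist entirely of exceptions. Theorem 3 rules this out, because a square is positive semidefinite everywhere and the mean-square distance between two low-degree functions is preserved by bounded independence.

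Lee, Raghavendra and Steurer (2015) used von Neumann entropy to obtain low-degree squares, with degree polynomial in the inverse error. We need error below $1/N$, so the dependence must be polylogarithmic. We achieve this by finding a smooth square that lies *below* the noisy function and carries half of its trace. The remainder is again positive semidefinite, so the step can be repeated.

## 3 Preliminaries

### 3.1 Variational methods

Logarithms are natural. For $g:\{-1,1\}^n\to\mathbb R$, write $\mathcal Z(g)=\sum_{\mathbf x}e^{g(\mathbf x)}$. The Gibbs variational principle states that
$$\log\mathcal Z(g)=\max_\mu\{\mathbb E_\mu g+H(\mu)\},\tag{3.1}$$
where $\mu$ ranges over distributions and $H$ is the Shannon entropy.

### 3.2 Sherali-Adams and Lasserre hierarchies

A level-$k$ Sherali-Adams pseudo-distribution over $\Sigma^n$ consists of a distribution on $\Sigma^S$ for every $|S|\le k$, consistent under taking marginals. Lasserre also requires that $\mathbb E_\nu g^2\ge0$ for every $g$ of degree at most $k/2$. We write $\mathcal M_k(\Sigma)$ for either set.

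We use three standard properties.

- The set $\mathcal M_k(\Sigma)$ contains the marginals of every actual distribution.
- Applying a map $\Sigma\to\Sigma'$ at each vertex sends $\mathcal M_k(\Sigma)$ linearly into $\mathcal M_k(\Sigma')$.
- It is a compact spectrahedron of size $(n|\Sigma|)^{O(k)}$. The local probabilities form a diagonal block, and for Lasserre the moment matrix forms a second block.

### 3.3 Noise and degree

Let $\mathbb E_i$ average over coordinate $i$ of $\Sigma^n$, and let $L=\sum_i(I-\mathbb E_i)$. Then $P_u=e^{-uL}$. Every function has an orthogonal decomposition $g=\sum_jg^{=j}$ with $Lg^{=j}=jg^{=j}$. It has degree at most $D$ exactly when $g^{=j}=0$ for all $j>D$.

These operators act on matrices entry by entry. For functions $G,G'$ with symmetric matrix values, define
$$\mathcal E(G,G')=\mathbb E\operatorname{tr}[(LG)G']=\frac12\sum_i\mathbb E\operatorname{tr}\big[(G(s)-G(s^{(i)}))(G'(s)-G'(s^{(i)}))\big],$$
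where $s^{(i)}$ is $s$ with coordinate $i$ resampled. Since $1-e^{-2\delta j}\le2\delta j$,
$$\|G\|_2^2-\|P_\delta G\|_2^2\le2\delta\,\mathcal E(G,G).\tag{3.2}$$

## 4 Entropy without rounding

### 4.1 The pseudo-entropy functional

In this subsection $\Sigma=\{-1,1\}^t$, and $\circ$ denotes the coordinatewise product. We begin with the table of rewards.

**Lemma 4.** *In deterministic time $\exp(\mathrm{poly}(t))$ one can find $\gamma:\Sigma\to[0,3t]$ such that*

1. *$\max_c\{\gamma(c)+\log\pi(c)\}\ge0$ for every product distribution $\pi$ on $\Sigma$;*
2. *$2^{-t}\sum_ce^{\gamma(c)}\le384t^3$.*

*Proof.* Round each one-coordinate probability of $\pi$ down to a multiple of $1/(4t)$. This gives a product measure $\pi'\le\pi$ of mass at least $(1-\frac1{2t})^t\ge\frac12$. There are at most $(4t+1)^{2t}\le e^{4t^2}$ product measures on this grid. It suffices to satisfy (1) for those of mass between $1/2$ and $1$.

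Choose $w(c)\in\{1,2,4,\dots,2^{t+2}\}$ independently, with $\Pr[w(c)\ge2^j]=\min(1,48t^22^{-j})$. The points with $\pi'(c)\ge2^{-t-2}$ have total mass at least $1/4$. Each of them satisfies $w(c)\pi'(c)\ge1$ with probability at least $\min(1,24t^2\pi'(c))$. So all of them fail with probability at most $e^{-6t^2}$.

Also $\mathbb Ew(c)\le48t^2(t+3)\le192t^3$. Hence
$$\#\{\pi':\max_cw(c)\pi'(c)<1\}+\frac{2^{-t}\sum_cw(c)}{384t^3}$$
has expectation at most $e^{-2}+\frac12<1$. Its conditional expectations are explicit sums of products. We can therefore fix the values $w(c)$ one at a time while keeping the expectation below $1$. Take $\gamma=\log w$. ∎

View $X\in\Sigma^n$ as a matrix with columns $X_1,\dots,X_n\in\Sigma$ and rows $\mathbf x^1,\dots,\mathbf x^t\in\{-1,1\}^n$. For $s\in\Sigma^n$, put
$$\Gamma_s(X)=\frac1t\sum_i\gamma(X_i\circ s_i),\qquad \mathrm{OPT}_s(g)=\max_X\Big\{\frac1t\sum_ag(\mathbf x^a)+\Gamma_s(X)\Big\}.$$

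**Lemma 5.** *For every $g$ and every $s$, we have $\mathrm{OPT}_s(g)\ge\log\mathcal Z(g)$. For uniform $s$,*
$$\mathbb E\,\mathrm{OPT}_s(g)\le\log\mathcal Z(g)+\frac{n\log(384t^3)}t .$$

*Proof.* Let $p=e^g/\mathcal Z(g)$, and choose the columns in order. Given $X_1,\dots,X_{i-1}$, the function $\pi_i(c)=\prod_ap(\mathbf x_i=c_a\mid\mathbf x_{<i}=\mathbf x^a_{<i})$ is a product distribution, and so is its shift by $s_i$. Lemma 4 gives a column $X_i$ with $\gamma(X_i\circ s_i)+\log\pi_i(X_i)\ge0$. Summing over $i$ gives $t\Gamma_s(X)+\sum_a\log p(\mathbf x^a)\ge0$, which is the first claim.

For the second, bound the maximum by a sum and use Jensen's inequality:
$$t\,\mathbb E\,\mathrm{OPT}_s(g)\le\log\sum_Xe^{\sum_ag(\mathbf x^a)}\,\mathbb Ee^{t\Gamma_s(X)}\le t\log\mathcal Z(g)+n\log(384t^3).\qquad∎$$

For $\nu\in\mathcal M_k(\Sigma)$, let $\bar\nu\in\mathcal M_k(\{-1,1\})$ be the average of the pseudo-distributions of its $t$ rows.

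**Definition.** The *replicated pseudo-entropy functional* of a nonempty family $\mathcal S$ of shifts is
$$H_{\mathcal S}(\mu)=\min_{s\in\mathcal S}\ \max\big\{\mathbb E_\nu\Gamma_s:\ \nu\in\mathcal M_k(\Sigma),\ \bar\nu=\mu\big\}.$$

The inner problem is feasible, since all rows can be taken equal.

**Proposition 6.** *The functional $H_{\mathcal S}$ is concave, and $H_{\mathcal S}(\mu)\ge H(\mu)$ for every actual distribution $\mu$.*

*Proof.* The inner maximum is concave in $\mu$, because $\mathcal M_k(\Sigma)$ is convex and $\nu\mapsto\bar\nu$ is linear. A minimum of concave functions is concave.

For the inequality, fix $s$ and restrict $\nu$ to actual distributions whose average row has law $\mu$. By linear programming duality, the restricted maximum equals $\inf_g\{\mathrm{OPT}_s(g)-\mathbb E_\mu g\}$. By Lemma 5 and (3.1), this is at least $H(\mu)$. ∎

It remains to find a small explicit family $\mathcal S$ for which the bound is accurate. The next two subsections do this, with $\Sigma$ an arbitrary finite set.

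### 4.2 Low-degree squares

The first lemma splits off a smooth square that carries half of the trace.

**Lemma 7.** *Let $0\preceq A(s)\preceq I$ be $N\times N$ matrices with $\tau=\mathbb E\operatorname{tr}A>0$. Let $a>0$, $m\ge\max(1,\log(N/\tau))$ and $\delta=a/m$. There is $u\in(0,a)$ such that the functions*
$$W=P_\delta\sqrt{P_uA},\qquad A'=P_{u+\delta}A-W^2$$
*satisfy $0\preceq A'(s)\preceq I$ for all $s$, and $\mathbb E\operatorname{tr}A'\le\tau/2$.*

*Proof.* Put $G_u=P_uA$ and $\Phi(u)=\mathbb E\operatorname{tr}(G_u\log G_u)$, with $0\log0=0$. The eigenvalues of $G_u$ lie in $[0,1]$ and have mean $\tau/N$. By convexity of $x\log x$,
$$-\tau m\le\Phi(u)\le0 .$$

For $u>0$, all transition probabilities of $P_u$ are positive. So every $G_u(s)$ has the same range as $\mathbb EA$, and we take logarithms on that range. Since $\mathbb E\operatorname{tr}LG_u=0$, differentiation gives
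$$-\Phi'(u)=\mathcal E(G_u,\log G_u).$$

We next use the matrix form of the Stroock–Varopoulos inequality. Let $G,G'$ be positive definite, with orthonormal eigenpairs $(\alpha_j,v_j)$ and $(\beta_l,v'_l)$. For any scalar functions $\phi,\psi$, expanding the trace gives
$$\operatorname{tr}\big[(\phi(G)-\phi(G'))(\psi(G)-\psi(G'))\big]=\sum_{j,l}\langle v_j,v'_l\rangle^2(\phi(\alpha_j)-\phi(\beta_l))(\psi(\alpha_j)-\psi(\beta_l)).$$
Cauchy–Schwarz applied to $\int_\beta^\alpha x^{-1/2}dx$ gives $(\alpha-\beta)(\log\alpha-\log\beta)\ge4(\sqrt\alpha-\sqrt\beta)^2$. Therefore
$$-\Phi'(u)\ge4\,\mathcal E(\sqrt{G_u},\sqrt{G_u}).$$
The function $\Phi$ is continuous on $[0,a]$. By the mean value theorem, there is $u\in(0,a)$ such that $V=\sqrt{G_u}$ has $\mathcal E(V,V)\le\tau m/(4a)$.

Now $A'=P_\delta(V^2)-(P_\delta V)^2$. Thus $A'(s)$ is the expectation of $(V(s')-W(s))^2$ over a noisy copy $s'$ of $s$, so $A'\succeq0$. Also $A'\preceq P_{u+\delta}A\preceq I$. Finally, (3.2) gives
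$$\mathbb E\operatorname{tr}A'=\|V\|_2^2-\|P_\delta V\|_2^2\le2\delta\cdot\frac{\tau m}{4a}=\frac\tau2.\qquad∎$$

To approximate $W^2$ in $L^2$, we approximate $W$ in $L^4$. The next lemma is the dual form of the heat smoothing inequality of Mendel and Naor (2014); see also Eskenazis and Ivanisvili (2020). We include a proof for general alphabets.

**Lemma 8.** *For $g:\Sigma^n\to\mathbb R$, $\delta\in(0,1]$ and an integer $D\ge0$, there is a real function $\tilde g$ of degree at most $D$ with*
$$\|P_\delta g-\tilde g\|_4\le e^{-D(\delta/2)^6}\|g\|_4 .$$

*Proof.* For complex $z$, let $T_z=\prod_i(\mathbb E_i+z(I-\mathbb E_i))$, so that $T_zg=\sum_jz^jg^{=j}$. We first show that each factor is a contraction on complex $L^4$ when $|z|\le1/3$.

Fix the other coordinates, and write a function of coordinate $i$ as $a+b$, with $a$ constant and $\mathbb Eb=0$. With $v=2\operatorname{Re}(\bar ab)+|b|^2$, we have
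$$\Delta(b):=\mathbb E|a+b|^4-|a|^4=2|a|^2\,\mathbb E|b|^2+\mathbb Ev^2 .$$
Since $|b|^4\le2v^2+8|a|^2|b|^2$, we get $\mathbb E|b|^4\le4\Delta(b)$. Hence
$$\Delta(zb)\le10|z|^2|a|^2\,\mathbb E|b|^2+2|z|^4\,\mathbb E|b|^4\le(5|z|^2+8|z|^4)\Delta(b)\le\Delta(b).$$

Each factor is affine in $z$ and is the identity at $z=1$. So each factor, and hence $T_z$, is a contraction for all $z$ in the convex hull $\mathcal U$ of the point $1$ and the disc $|z|\le1/3$.

By duality, the $L^4$ distance from $P_\delta g$ to the functions of degree at most $D$ equals $\mathbb E[\psi P_\delta g]$ for some real $\psi$ that is orthogonal to these functions and has $\|\psi\|_{4/3}\le1$. The polynomial $\phi(z)=\mathbb E[\psi T_zg]$ is divisible by $z^{D+1}$ and is bounded by $\|g\|_4$ on $\mathcal U$.

The map $z(\zeta)=1-(1-\zeta)^{1/6}$ fixes $0$ and sends the open unit disc into $\mathcal U$. Indeed, $z(\zeta)$ lies on the segment from $1$ to $1-2^{1/6}e^{i\theta}$ for some $|\theta|\le\pi/12$, and
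$$|1-2^{1/6}e^{i\theta}|^2\le1+2^{1/3}-2^{7/6}\cos(\pi/12)<1/9 .$$
The Schwarz lemma now gives $|\phi(z(\zeta))|\le|\zeta|^{D+1}\|g\|_4$. Take $\zeta=1-(1-e^{-\delta})^6\le1-(\delta/2)^6$, for which $z(\zeta)=e^{-\delta}$. ∎

*Proof of Theorem 3.* Set
$$m=\lceil\log_2(4N/\eta^2)\rceil,\qquad a=\frac\epsilon{2m},\qquad\delta=\frac am,\qquad D=\lceil3m(2/\delta)^6\rceil .$$
Then $D=O(m^{13}/\epsilon^6)$.

Start from $A_0=A$. While $\mathbb E\operatorname{tr}A_j>\eta^2/4$, Lemma 7 applies with these values of $a$ and $m$. It gives
$$P_{v_j}A_j=W_j^2+A_{j+1},\qquad v_j\le a+\delta\le2a .$$
The expected trace starts at no more than $N$ and at least halves each time, so the process stops after $\ell\le m$ steps. The total noise used is at most $2am=\epsilon$. Hence there are times $r_j,r\ge0$ with
$$P_\epsilon A=\sum_{j<\ell}P_{r_j}(W_j^2)+P_rA_\ell .$$
The last term has norm at most $\eta/2$, because $\|A_\ell\|_2^2=\mathbb E\operatorname{tr}A_\ell^2\le\mathbb E\operatorname{tr}A_\ell$.

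Each entry of $W_j$ is $P_\delta$ applied to a function bounded by $1$. Applying Lemma 8 entry by entry gives $B_j$ of degree at most $D$ with $\|W_j-B_j\|_4\le Ne^{-3m}$. Since $\|W_j\|_4\le\sqrt N$, Hölder's inequality gives
$$\|W_j^2-B_j^\top B_j\|_2\le\|W_j-B_j\|_4\,(\|W_j\|_4+\|B_j\|_4)\le3N^2e^{-3m}\le\frac\eta{2m}.$$
So $Q=\sum_{j<\ell}P_{r_j}(B_j^\top B_j)$ satisfies $\|P_\epsilon A-Q\|_2\le\eta$.

Finally, $P_{r_j}(B_j^\top B_j)(s)$ is a fixed convex combination of matrices $B_j(s')^\top B_j(s')$, where $s'$ is $s$ with a fixed set of coordinates overwritten by fixed values. Each $B_j(s')$ has degree at most $D$ in $s$. Stacking these matrices, scaled by the square roots of their weights, gives $Q=B^\top B$. ∎

### 4.3 Semidefinite programs with random objectives

*Proof of Theorem 2.* We may assume $R>0$. For each $s$, choose a maximizer $Y(s)$.

**Certificates.** Restrict all matrices to the span of the ranges of the members of $\mathcal K$. Then $\mathcal K$ contains a positive definite point, so by Slater's condition the dual optimum is attained. This gives matrices $A(s)\succeq0$ with
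$$F(s)-\langle C(s),Y(s')\rangle=\langle A(s),Y(s')\rangle\qquad\text{for all }s,s'.$$
This is the usual factorization of the slack matrix (Gouveia, Parrilo and Thomas, 2013). The left side is at most $2R$, since $F(s)\le F(s')+R$ and $\langle C(s),Y(s')\rangle\ge F(s')-R$.

**Rescaling.** We normalize the factorization, in the spirit of Briët, Dadush and Pokutta (2015). Restrict further to the span of the ranges of the $Y(s)$, and let $Y_*$ maximize the determinant over their convex hull. First-order optimality gives $\operatorname{tr}(Y_*^{-1}Y(s))\le N$. Put $\hat Y=Y_*^{-1/2}YY_*^{-1/2}$ and $\hat A=Y_*^{1/2}AY_*^{1/2}$. Then
$$F(s)-\langle C(s),Y(s')\rangle=\langle\hat A(s),\hat Y(s')\rangle,\qquad\operatorname{tr}\hat Y\le N,\qquad\operatorname{tr}\hat A=\langle A,Y_*\rangle\le2R.\tag{4.1}$$

**Positivity under $\mathcal D$.** Fix $\eta\in(0,1)$, let $D$ be the degree from the proof of Theorem 3, and take $K=4D$. Let $T=\Pi P_\epsilon$, where $\Pi$ is the orthogonal projection onto degree at most $2D$. The operator $T$ is self-adjoint and preserves constants and means.

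Theorem 3, applied to $\hat A/(2R)$, gives $Q(s)\succeq0$ of degree at most $2D$ with
$$\|T\hat A-Q\|_2=\|\Pi(P_\epsilon\hat A-Q)\|_2\le2R\eta .$$
The function $\|T\hat A(s)-Q(s)\|_F^2$ has degree at most $4D$, so its mean under $\mathcal D$ equals its uniform mean. Moreover $\langle Q(s),\hat Y(s)\rangle\ge0$ and $\|\hat Y(s)\|_F\le N$ for every $s$. Cauchy–Schwarz gives the first inequality below, and exchanging the roles of $\hat A$ and $\hat Y$ gives the second:
$$\mathbb E_{\mathcal D}\langle T\hat A,\hat Y\rangle\ge-2NR\eta,\qquad\mathbb E_{\mathcal D}\langle\hat A,T\hat Y\rangle\ge-2NR\eta.\tag{4.2}$$

**The two bounds.** Put $\rho=e^{-\epsilon}$ and $\bar C=\mathbb EC$. Since $C$ has degree at most $1$, we have $TC=\rho C+(1-\rho)\bar C$.

Apply $T$ to (4.1) in the variable $s$, and then set $s'=s$. This gives $TF-\langle TC,Y\rangle=\langle T\hat A,\hat Y\rangle$. As $TF$ has degree at most $2D$, we have $\mathbb E_{\mathcal D}TF=\mathbb EF$. By (4.2),
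$$\mathbb EF\ \ge\ \rho\,\mathbb E_{\mathcal D}F+(1-\rho)\,\mathbb E_{\mathcal D}\langle\bar C,Y\rangle-2NR\eta.\tag{4.3}$$

Next apply $T$ to (4.1) in the variable $s'$, and set $s'=s$. This gives $F-\langle C,TY\rangle=\langle\hat A,T\hat Y\rangle$. The function $\langle C,TY\rangle$ has degree at most $2D+1$, so its mean under $\mathcal D$ is $\mathbb E\langle C,TY\rangle=\mathbb E\langle TC,Y\rangle$. By (4.2),
$$\mathbb E_{\mathcal D}F\ \ge\ \rho\,\mathbb EF+(1-\rho)\,\mathbb E\langle\bar C,Y\rangle-2NR\eta.\tag{4.4}$$

Finally, $\langle\bar C,Y(s)\rangle\ge F(s)-R$ and $1-\rho\le\epsilon$. With $\eta=\epsilon/(2N)$, the two inequalities give $|\mathbb E_{\mathcal D}F-\mathbb EF|\le2\epsilon R$. Replace $\epsilon$ by $\epsilon/2$. ∎

For centered objectives, the same proof gives a relative error.

**Corollary 9.** *Let $\mathcal B\subset\mathbb R^n$ be a linear image of a nonempty compact spectrahedron of size $N$, and let $\omega=\mathbb E\max_{y\in\mathcal B}\langle s,y\rangle$ for uniform $s\in\{-1,1\}^n$. Under any $K$-wise independent distribution with $K=\mathrm{poly}(\log(Nn),1/\epsilon)$, this expectation lies in $[(1-\epsilon)\omega,(1+\epsilon)\omega]$.*

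*Proof.* Translating $\mathcal B$ changes neither expectation, and costs one extra diagonal entry fixed to $1$. So assume $0\in\mathcal B$. Jensen's inequality in the signs other than $s_i$ gives $\omega\ge\frac12\max_{y\in\mathcal B}|y_i|$ for every $i$. We may therefore take $R=4n\omega$. Use (4.3) and (4.4) with $\bar C=0$ and $\eta=\epsilon/(8Nn)$, and rescale $\epsilon$. ∎

### 4.4 General Ising models

We now fix the functional. Choose $t=O(\epsilon^{-1}\log(2/\epsilon))$ with $\log(384t^3)/t\le\epsilon/2$, and let $\Sigma=\{-1,1\}^t$. Let $K$ be given by Theorem 2 for accuracy $\epsilon/6$ and for the size $N=(n2^t)^{O(k)}$ of $\mathcal M_k(\Sigma)$.

Take a field with $2^b$ elements, where $b=\max(t,\lceil\log_2n\rceil)$. Evaluate every polynomial of degree less than $K$ at $n$ fixed distinct points, and keep the first $t$ bits of each value. The resulting multiset $\mathcal S\subseteq\Sigma^n$ has $2^{bK}$ members, and the uniform distribution on it is $K$-wise independent.

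We set $H_{k,\epsilon}=H_{\mathcal S}$ and consider the convex program
$$\max_{\mu\in\mathcal M_k(\{-1,1\})}\big\{\mathbb E_\mu f+H_{\mathcal S}(\mu)\big\}.\tag{4.5}$$

**Theorem 10 (Restatement of Theorem 1).** *The value of (4.5) lies between $\log\mathcal Z$ and $\log\mathcal Z+\mathrm{gap}_k(J,2^t)+\epsilon n$. The program can be constructed, and a number in this interval computed, in deterministic time $\exp(\mathrm{poly}(k,\log n,1/\epsilon))$.*

*Proof.* The lower bound follows from Proposition 6 and (3.1).

For the upper bound, define
$$F(s)=\max_{\nu\in\mathcal M_k(\Sigma)}\mathbb E_\nu\Big[\frac1t\sum_af(\mathbf x^a)+\Gamma_s(X)\Big].$$
The value of (4.5) is at most $\min_{s\in\mathcal S}F(s)$. The objective defining $F$ has degree at most $1$ in $s$, and $0\le\Gamma_s\le3n$. So Theorem 2 applies with $R=3n$ and gives
$$\min_{s\in\mathcal S}F(s)\le\mathbb EF+\epsilon n/2 .$$

For each $s$, this objective is a constraint satisfaction problem on $J$ with alphabet $\Sigma$. Its pair functions are $\phi_{i,j}(X_i,X_j)=\operatorname{sign}(J_{i,j})\langle X_i,X_j\rangle/t$. Hence $F(s)\le\mathrm{OPT}_s(f)+\mathrm{gap}_k(J,2^t)$. By Lemma 5,
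$$\mathbb EF\le\log\mathcal Z+\mathrm{gap}_k(J,2^t)+\epsilon n/2,$$
which proves the upper bound.

To write (4.5) as one program, introduce a variable $\nu_s\in\mathcal M_k(\Sigma)$ for each $s\in\mathcal S$. Maximize $\mathbb E_\mu f+z$ subject to $\bar\nu_s=\mu$ and $z\le\mathbb E_{\nu_s}\Gamma_s$. This program has size $2^{bK}N^{O(1)}=\exp(\mathrm{poly}(k,\log n,1/\epsilon))$.

The number $\min_{s\in\mathcal S}F(s)$ obeys the same two bounds, and computing it requires only $|\mathcal S|$ ordinary level-$k$ relaxations. Numerical error is absorbed by starting from a smaller $\epsilon$ and rounding upward. As usual, we suppress a polynomial factor in the bit length of the input. ∎

## 5 Discussion on interpreting the results

**Temperature regimes.** Suppose the couplings are $\pm\beta/d$ on a $d$-regular graph, so that $J_T=\beta n$.

- When $\beta$ is a small constant, correlations decay and far better estimates are known. An error of $\epsilon n$ does not compete with them.
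- When $\beta$ is a large constant, energy and entropy have the same order. Theorem 1 then gives a deterministic $(1+\epsilon)^n$ approximation to $\mathcal Z$ on every class of graphs where the hierarchy is an additive approximation scheme for constraint satisfaction. The time is quasi-polynomial whenever polylogarithmically many levels suffice.
- When $\beta\to\infty$, the gap term can dominate, and some such term is unavoidable. With any nonnegative surrogate, the error is at least the integrality gap of $f$ itself minus $n\log2$.

**Which graphs are covered.** Small gaps are known for dense graphs (Yoshida and Zhou, 2014), low threshold rank graphs (Barak, Raghavendra and Steurer, 2011), and fractionally treewidth-fragile classes, which include planar graphs (Romero, Wrochna and Živný, 2023). The same construction serves for all of them, and any future gap bound transfers to it. On dense and low threshold rank graphs, the specialized algorithms of Risteski (2016) remain faster.

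Gap bounds stated without the terms $\psi_i$ apply at the cost of a factor $3$. To see this, let $d_i=2\sum_j|J_{i,j}|$ and replace $\psi_i$ by $\max(\psi_i,\max\psi_i-2d_i)$. This leaves the true maximum unchanged and does not lower the relaxation. After subtracting a constant we have $|\psi_i|\le d_i$, so $\psi_i$ can be spread over the pair terms at $i$.

**Comparison with the augmented mean-field functional.** That functional is
$$H_{\mathrm{aMF},k}(\mu)=\min_{|S|\le k}\Big\{H(\mu_S)+\sum_{i\notin S}H(\mu_i\mid\mu_S)\Big\}.$$
Take a perfect matching with energy $\mathbf x_i\mathbf x_j$ on each edge, so that the gap is zero at level $2$. Let $\mu$ make matched spins equal and otherwise independent and uniform. Then $\mathbb E_\mu f=n/2$ and $H_{\mathrm{aMF},k}(\mu)\ge(n-k)\log2$, while $\log\mathcal Z=n\log2+\frac n2\log\cosh1$. The error is at least $0.28n-k\log2$. So Theorem 1 is false for $H_{\mathrm{aMF},k}$.

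**How much independence is needed.** In Theorem 2, $K$ cannot be a constant. Let $\mathcal B$ be the convex hull of a $K$-wise independent family of $N=n^{O(K)}$ sign vectors. Then $\max_{y\in\mathcal B}\langle s,y\rangle$ equals $n$ on the family, but its uniform mean is $O(\sqrt{n\log N})$.

**Reading Theorem 2 as a lower bound.** For every constant $\kappa$ there are $\alpha>0$ and lists of $\kappa n$ triples in $[n]$ such that any $\alpha n$ of the triples are linearly independent over $\mathbb F_2$ (see Schoenebeck, 2008). For uniform $\mathbf x$, the signs $s_e=\prod_{i\in e}\mathbf x_i$ are then $\alpha n$-wise independent, and they always give a satisfiable 3XOR instance.

Consider a linear image of a compact spectrahedron of size $\exp(n^{1/14})$ that contains all these sign vectors and lies in $[-1,1]^{\kappa n}$. By Theorem 2, this relaxation reports on average that a $1-o(1)$ fraction of uniformly signed equations can be satisfied. For large $\kappa$, the truth is close to $1/2$. For comparison, Lee, Raghavendra and Steurer (2015) proved quasi-polynomial lower bounds for semidefinite programs, and Kothari, Meka and Raghavendra (2017) proved weakly exponential ones for linear programs. We record this consequence without a claim of priority.

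## 6 Conclusion

We constructed one explicit concave pseudo-entropy whose error on every Ising model is at most $\epsilon n$ plus an integrality gap of the hierarchy. Designing a provable convex variational method therefore reduces to bounding that gap, with no need to track entropy through a rounding.

Two questions remain. Can the running time be made polynomial at constant level? And can the gap over an alphabet of size $(2/\epsilon)^{O(1/\epsilon)}$ be replaced by the gap over a binary alphabet?
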